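\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dist}{dist}

\title{Binary Identification at the Optimal Exponential Rate\\ with Differential Privacy and Adaptive Data Tampering Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the identification of a deterministic linear system from differentially private 1-bit messages that an attacker may flip. For known constant flipping probabilities, Wang, Ke, Guo and Zhao obtained the mean-square rate $O(1/k)$. We keep their privacy requirement and excitation condition, redesign the privacy noise, and let an attacker who knows the parameter choose the flipping probabilities adaptively from a given set. A projection algorithm with a self-tuning step size converges exponentially, in mean square and almost surely, whenever a max-min channel capacity $C$ is positive. When $C=0$, no private scheme is consistent. We then determine the best almost sure exponent. For bounded stationary ergodic regressors it is $C\inf_V\PP(\varphi_1\notin V)/\codim V$, where $V$ ranges over proper subspaces. A threshold sensor attains it for every parameter and every attack, and no memoryless private 1-bit sensor does better. Finally, constant flipping probabilities can be learned without any loss in the exponent.
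\end{abstract}

\section{Introduction}

In networked identification, the estimation center often receives only one bit about each system output. If the bit crosses an open medium, it has to be randomized against eavesdroppers, and it may be altered before it arrives. A basic question is how fast a parameter can be learned under these three constraints together.

Wang, Ke, Guo and Zhao \cite{WKGZ} formulated this problem for a deterministic linear system. Their sensor adds Gaussian privacy noise to the output and compares the sum with an adaptive threshold. The attacker flips the two symbols with known probabilities $p$ and $q$. Under a conditional excitation condition and $p+q\ne1$, they proved mean-square and almost sure convergence, with mean-square rate $O(1/k)$. For systems with measurement noise and a fixed threshold, Guo et al.\ \cite{GPXZZ} treated non-persistent excitation and learned unknown constant flipping probabilities from inserted bits. Guo and Zhang \cite{GZ} studied a distributed version. Cheu, Smith and Ullman \cite{CSU} showed that locally private protocols become easier to manipulate as privacy is strengthened.

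Faster rates are known in related problems without privacy. For a scalar parameter, probabilistic bisection learns at the capacity of the channel \cite{Hor,BZ}. Zhou and Hero \cite{ZH} studied vector parameters when the query sets can be chosen freely. Baraniuk et al.\ \cite{BFNPW} obtained exponential decay from Gaussian measurements with adaptive thresholds, with an exponent determined up to a constant factor. Jeong, Needell and Rebrova \cite{JNR} proved a high-probability error of order $\exp(-\Omega(k/\ln^2k))$ for a sign algorithm under Massart noise. They assumed i.i.d.\ isotropic regressors and a known horizon, and asked for horizon-free step sizes. In noisy contextual search, Liu, Paes Leme and Schneider \cite{LPS} bounded the cumulative prediction error, and Sakaue \cite{Sak} found its minimax order. To our knowledge, the exact exponent of the parameter error has not been determined when the directions are imposed by the system and the attacker is adaptive.

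The contributions of this paper are the following.
\begin{itemize}
\item Under the privacy requirement and the excitation condition of \cite{WKGZ}, the mean-square rate is improved from $O(1/k)$ to an exponential rate (Theorem \ref{th:exp}). The flipping probabilities may be unknown, time-varying and adaptive within a given set. The condition $C>0$ that we impose on this set is necessary (Theorem \ref{th:priv}). For the attack in \cite{WKGZ} it reduces to $p+q\ne1$.
\item The optimal almost sure exponent is found. We prove $\|\hat\theta_k-\theta\|\le e^{-\gamma Ck+o(k)}$, where $\gamma$ measures how often the regressors leave each subspace (Theorem \ref{th:opt}). This holds for every parameter, every adaptive attack and bounded adapted regressors. A matching converse holds for stationary ergodic regressors (Theorem \ref{th:conv}).
\item The optimal exponent for constant $(p,q)$ is attained even if nothing is known about $(p,q)$ except $p+q\neq1$ (Theorem \ref{th:unk}).
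\end{itemize}

Section \ref{sec:2} formulates the problem. Section \ref{sec:3} contains the algorithms and their analysis. Section \ref{sec:4} evaluates the exponent in examples, and Section \ref{sec:5} concludes.

\section{Problem Formulation}\label{sec:2}
\subsection{System model}
As in \cite{WKGZ}, the system is
\begin{equation}
y_k=\varphi_k^T\theta,\qquad k\ge1,
\end{equation}
with unknown $\theta\in\Omega\subset\R^d$ and known regressors $\varphi_k\in\R^d$. At time $k$ the sensor sends a bit $s_k^0$ and the center receives a bit $s_k$. The \emph{public record} $\mathcal P_k$ consists of $\varphi_1,\dots,\varphi_k$, $s_1,\dots,s_{k-1}$ and, optionally, a public random seed. The estimate $\hat\theta_k$ is a function of $\mathcal P_k$, and $\tilde\theta_k=\hat\theta_k-\theta$.

\subsubsection{Differential privacy}
Fix $\epsilon>0$, $\delta\in[0,1]$ and an adjacency radius $\Delta>0$. Let $\mathcal D$ be the compact set of pairs $(u,u')\in[0,1]^2$ such that
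\[
u\le e^\epsilon u'+\delta,\qquad 1-u\le e^\epsilon(1-u')+\delta,
\]
and such that the same inequalities hold with $u$ and $u'$ exchanged.

\begin{definition}\label{def:adm}
A scheme is \emph{admissible} if, given the past, the sensor sends $1$ with probability $g_k(y_k)$, where the function $g_k$ is determined measurably by $\mathcal P_k$ and
\[
(g_k(y),g_k(y'))\in\mathcal D\quad\text{whenever }|y-y'|\le\Delta.
\]
\end{definition}

\begin{remark}
The displayed condition says that each transmission is $(\epsilon,\delta)$-differentially private, which is the requirement of \cite{WKGZ}. As there, the sensor has no private memory, and what the center computes from $\mathcal P_k$ reaches it reliably. The choice $\delta=1$ removes the privacy constraint.
\end{remark}

\subsubsection{Binary-valued observation}
The negative results below cover all admissible schemes. The algorithms use only the comparator
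\begin{equation}\label{sensor}
s_k^0=I_{\{y_k+\omega_k\le\tau_k\}},
\end{equation}
where $\tau_k$ is computed from $\mathcal P_k$. The privacy noise $\omega_k$ is independent of the past and equals $-\infty$, $0$, $+\infty$ with probabilities $u_0$, $u_1-u_0$, $1-u_1$. Thus $g_k(y)=u_1$ for $y\le\tau_k$ and $g_k(y)=u_0$ for $y>\tau_k$. This is Warner's randomized response \cite{War} applied to the comparison.

\subsubsection{Data tampering attacks}
Let $\A\subset[0,1]^2$ be a known nonempty compact convex set. At time $k$ the attacker selects $(p_k,q_k)\in\A$. The selection may depend on $\theta$, the scheme, $\mathcal P_k$ and the entire past, and it is not revealed to the center. Let $\F_{k-1}$ be the $\sigma$-algebra of everything that precedes the drawing of $s_k^0$, including $\mathcal P_k$ and $(p_k,q_k)$. Then
\[
\PP(s_k=0\mid s_k^0=1,\F_{k-1})=p_k,\qquad \PP(s_k=1\mid s_k^0=0,\F_{k-1})=q_k.
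\]
Consequently, $\PP(s_k=1\mid\F_{k-1})$ is a point, chosen by the attacker, of the compact interval $J(g_k(y_k))$, where
\[
J(u)=\{q+(1-p-q)u:(p,q)\in\A\}.
\]
The attack in \cite{WKGZ} is the case $\A=\{(p,q)\}$.

\subsection{Problem of interest}
We address three questions.
\begin{itemize}
\item For which $(\epsilon,\delta,\A)$ can $\theta$ be identified?
\item Can a simple recursion identify it exponentially fast in all these cases?
\item What is the best exponent, and how does it depend on privacy, tampering and the regressors?
\end{itemize}

\section{Main Results}\label{sec:3}
\subsection{Algorithm}
The first two assumptions are taken from \cite{WKGZ}.

\begin{assumption}\label{A1}
The set $\Omega$ is convex and compact. Put $\eta=\max_{x\in\Omega}\|x\|$.
\end{assumption}

\begin{assumption}\label{A2}
(a) $\|\varphi_k\|\le M$ for all $k$. (b) There are an integer $h\ge1$ and $\delta_\varphi>0$ such that
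\[
\frac1h\,\E\Big[\sum_{l=k}^{k+h-1}\varphi_l\varphi_l^T\Bigm|\F_{k-1}\Big]\ge\delta_\varphi I,\qquad k\ge1.
\]
\end{assumption}

Let $D(w\|c)$ be the Kullback--Leibler divergence, in nats, between Bernoulli laws with means $w$ and $c$. Define
\[
\capa(w,w')=\min_{c\in[0,1]}\max\{D(w\|c),D(w'\|c)\}.
\]
This is the capacity of the binary channel whose two inputs produce a $1$ with probabilities $w$ and $w'$ \cite[Section 13.1]{CT}. It is continuous and convex, and it vanishes exactly when $w=w'$. For $w\ne w'$, the minimizer $c$ lies strictly between them and makes the two divergences equal. Since $D(\cdot\|c)$ is convex, the capacity does not increase when the interval between $w$ and $w'$ shrinks.

\begin{definition}
The \emph{private capacity under attack} is
\begin{equation}\label{C}
C=C(\A)=\max_{(u_0,u_1)\in\mathcal D}\ \min_{w_0\in J(u_0),\,w_1\in J(u_1)}\capa(w_0,w_1).
\end{equation}
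\end{definition}

The inner minimum is the least favorable pair familiar from robust testing \cite{Hub} and arbitrarily varying channels \cite{AW}.

When $C>0$, we use in \eqref{sensor} a maximizing pair with $u_0<u_1$. The intervals $J(u_0)$ and $J(u_1)$ are then disjoint. The center may replace $s_k$ by $1-s_k$, so we can assume that
\[
w_0:=\max J(u_0)<w_1:=\min J(u_1).
\]
Let $c\in(w_0,w_1)$ satisfy $D(w_0\|c)=D(w_1\|c)=C$. Under every attack,
\begin{equation}\label{margin}
\PP(s_k=1\mid\F_{k-1})\ge w_1\ \text{ if }y_k\le\tau_k,\qquad
\PP(s_k=1\mid\F_{k-1})\le w_0\ \text{ if }y_k>\tau_k.
\end{equation}
Set
\[
\mu=\min\{w_1-c,\,c-w_0\}\le\frac12,\qquad a=\frac{\mu\delta_\varphi}{4M^2}\le\frac18,\qquad
N=\Big\lceil\frac{15000}{a^2}\ln\frac{21}a\Big\rceil,\qquad H=hN.
\]
The numerical constants are not optimized. Let $\Pi_\Omega$ be the Euclidean projection onto $\Omega$.

\begin{algorithm}[ht]
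\caption{A private recursive projection algorithm with self-tuning step size}
\begin{algorithmic}
\STATE Choose $\hat\theta_1\in\Omega$ and $B_0>0$.
\FOR{epoch $i=0,1,\dots$}
\STATE For $k=iH+1,\dots,(i+1)H$, use the threshold $\tau_k=\varphi_k^T\hat\theta_k$ and update
\[
\hat\theta_{k+1}=\Pi_\Omega\Big\{\hat\theta_k+\frac{B_i}{HM}\,\varphi_k(c-s_k)\Big\}.
\]
\STATE Set $B_{i+1}=2B_i$ if $\|\hat\theta_{(i+1)H+1}-\hat\theta_{iH+1}\|\ge aB_i/2$, and $B_{i+1}=B_i/2$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The threshold and the form of the update are those of \cite{WKGZ}. Doubling and halving are related to zooming quantizers \cite{BL} and to multiplicative step-size adaptation \cite{PC}. Doubling lets the algorithm recover from any run of misleading bits, which is needed for a mean-square bound.
\end{remark}

\subsection{Convergence analysis}
We first show that one epoch either moves the estimate a definite distance towards $\theta$ or ends close to $\theta$.

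\begin{lemma}\label{lem:epoch}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and $C>0$. Put $X=\|\tilde\theta_{iH+1}\|/(aB_i)$ and $X'=\|\tilde\theta_{(i+1)H+1}\|/(aB_i)$. Then $X'\le X+1/a$, and
\[
\PP\big(X'\le\max\{X-1,\,1/10\}\bigm|\F_{iH}\big)\ge1-2(a/21)^3.
\]
\end{lemma}

\noindent{\bf Proof.} Within the epoch, write
\[
x_k=\tilde\theta_k/B_i,\quad \bar\varphi_k=\varphi_k/M,\quad \sigma=a/50,\quad \psi(x)=\sqrt{\|x\|^2+\sigma^2},\quad v_k=x_k/\psi(x_k).
\]
The projection is nonexpansive, so $\|x_{k+1}-x_k\|\le1/H$. This gives the first claim. Nonexpansiveness and concavity of the square root also give
\begin{equation}\label{onestep}
\psi(x_{k+1})\le\psi(x_k)-\frac1H(s_k-c)\bar\varphi_k^Tv_k+\frac1{2\sigma H^2}.
\end{equation}
Since $y_l\le\tau_l$ is equivalent to $\bar\varphi_l^Tv_l\ge0$, \eqref{margin} yields
\[
\E[(s_l-c)\bar\varphi_l^Tv_l\mid\F_{l-1}]\ge\mu|\bar\varphi_l^Tv_l|.
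\]
The map $x\mapsto x/\psi(x)$ is $1/\sigma$-Lipschitz and takes values in the unit ball. Hence $|\bar\varphi_l^Tv_l|\ge(\bar\varphi_l^Tv_k)^2-1/(N\sigma)$ for $k\le l<k+h$. Summing \eqref{onestep} over $h$ steps and using Assumption \ref{A2}(b) and $\mu\le1/2$, we obtain
\[
\E[\psi(x_{k+h})-\psi(x_k)\mid\F_{k-1}]\le-\frac1N\Big(4a\|v_k\|^2-\frac1{N\sigma}\Big).
\]
We have $1/(N\sigma)\le a$. If $\psi(x_k)\ge2\sigma$, then $\|v_k\|^2\ge3/4$, and the right side is at most $-2a/N$.

Let $Y_j=\psi(x_{iH+jh+1})$ for $0\le j\le N$, and let $S_j$, with $S_0=0$, be its martingale part. The increments of $Y$ lie in $[-1/N,1/N]$. By the maximal Azuma--Hoeffding inequality,
\[
\PP\big(\max_j|S_j|\ge\sigma\bigm|\F_{iH}\big)\le2e^{-N\sigma^2/2}\le2(a/21)^3.
\]
Suppose that $\max_j|S_j|<\sigma$. If $Y_j\ge2\sigma$ for all $j<N$, then
\[
aX'\le Y_N\le Y_0-2a+\sigma\le aX-2a+2\sigma\le a(X-1).
\]
Otherwise, let $j<N$ be the last index with $Y_j<2\sigma$. Then $Y_{j+1}\le2\sigma+1/N\le3\sigma$, and all later drifts are negative. Thus $aX'\le Y_N\le5\sigma=a/10$. \hfill$\square$

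\begin{theorem}\label{th:exp}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and $C>0$. For every $\theta\in\Omega$, every attack and every $k\ge1$, Algorithm 1 satisfies
\[
\E\|\tilde\theta_k\|^2\le251\Big(\frac{8\eta^3}{a^3B_0}+\frac{B_0^2}{125}\Big)\Big(\frac34\Big)^{\lfloor(k-1)/H\rfloor}.
\]
Moreover, $\limsup_k k^{-1}\ln\|\tilde\theta_k\|\le-\ln(4/3)/(2H)$ almost surely.
\end{theorem}

\noindent{\bf Proof.} Let $c_0=1/125$. With the notation of Lemma \ref{lem:epoch}, define
\[
U_i=\frac{\|\tilde\theta_{iH+1}\|^3}{a^3B_i}+c_0B_i^2=B_i^2(X^3+c_0).
\]
Then $U_{i+1}=B_i^2(X'^3/2+4c_0)$ after doubling, and $U_{i+1}=B_i^2(2X'^3+c_0/4)$ after halving. We claim that $U_{i+1}\le U_i/2$ on the event $X'\le\max\{X-1,1/10\}$.

Doubling implies $X+X'\ge1/2$. So either $X'\le X-1$, or $X'\le1/10$ and $X\ge2/5$. In both cases $X^3-X'^3\ge0.063>7c_0$, which gives the claim. Halving implies $X-X'<1/2$, and hence $X'\le1/10$. Then $U_{i+1}\le c_0B_i^2/2\le U_i/2$.

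On every outcome, $X'\le X+1/a$ gives
\[
U_{i+1}\le B_i^2(8X^3+8a^{-3}+4c_0)\le1001a^{-3}U_i.
\]
Therefore, by Lemma \ref{lem:epoch},
\[
\E[U_{i+1}\mid\F_{iH}]\le\Big(\frac12+\frac{2002}{21^3}\Big)U_i\le\frac34U_i.
\]
Note that $X^2\le5(X^3+c_0)$. For $k$ in epoch $i$ it follows that $\|\tilde\theta_k\|^2\le2B_i^2(a^2X^2+1)\le251U_i$. This and $\|\tilde\theta_1\|\le2\eta$ prove the mean-square bound. For each $0<z<4/3$, the series $\sum_iz^iU_i$ has finite expectation and so converges almost surely. This proves the second assertion. \hfill$\square$

\begin{remark}
For $\A=\{(p,q)\}$, we have $C>0$ exactly when $p+q\ne1$. Thus Theorem \ref{th:exp} covers every system and attack in Theorems 1 and 3 of \cite{WKGZ}. The change of privacy noise is essential. With Gaussian noise of variance $\sigma_\omega^2$, deterministic regressors and constant $(p,q)$, the divergence between the laws of $k$ received bits under $\theta$ and $\theta'$ is at most $kM^2\|\theta-\theta'\|^2/(2\sigma_\omega^2)$. Le Cam's two-point bound then gives a worst-case mean-square error of order at least $1/k$, whatever the thresholds.
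\end{remark}

\subsection{Privacy analysis}
We next show that $C>0$ is exactly the condition under which privacy and identification are compatible. The following assumption is used only for negative results.

\begin{assumption}\label{A3}
The set $\Omega$ has nonempty interior. The regressor sequence has a law that does not depend on $\theta$. It is independent of the seed and of the randomness used by the sensor and the channel.
\end{assumption}

Partition $\Omega$ into finitely many Borel \emph{cells} of diameter at most $\Delta/M$.

\begin{lemma}\label{lem:attack}
Suppose that Assumptions \ref{A1} and \ref{A2}(a) hold. For each admissible scheme there is an attack with the following properties. The probability $\PP(s_k=1\mid\F_{k-1})$ depends only on the cell of $\theta$, on $\mathcal P_k$ and on $y_k$. It lies in an interval $[w^-,w^+]$ that depends only on the cell and $\mathcal P_k$, and $\capa(w^-,w^+)\le C$.
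\end{lemma}

\noindent{\bf Proof.} Let $\mathcal U$ be the closure of the set of values $g_k(\varphi_k^Tx)$, with $x$ in the cell of $\theta$. Any two of the outputs $\varphi_k^Tx$ differ by at most $\Delta$, so $\mathcal U\times\mathcal U\subset\mathcal D$. Put
\[
w^-=\min_{u\in\mathcal U}\max J(u),\qquad w^+=\max\Big\{w^-,\ \max_{u\in\mathcal U}\min J(u)\Big\}.
\]
These are universally measurable functions of the record. For $u=g_k(y_k)$, the attacker selects the point $\max\{w^-,\min J(u)\}$, which belongs to both $J(u)$ and $[w^-,w^+]$. If $w^-<w^+$, these two numbers are the facing endpoints of disjoint intervals $J(u)$ and $J(u')$ with $(u,u')\in\mathcal D$. Hence $\capa(w^-,w^+)\le C$ by \eqref{C}. If $w^-=w^+$, the capacity is zero. \hfill$\square$

\begin{theorem}\label{th:priv}
(a) The sensor \eqref{sensor} with $(u_0,u_1)\in\mathcal D$ is admissible for every threshold rule and every $\Delta$.

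(b) Suppose that Assumptions \ref{A1}, \ref{A2}(a) and \ref{A3} hold and $C=0$. For every admissible scheme there are a parameter and an attack for which $\hat\theta_k$ does not converge to $\theta$ in probability.
\end{theorem}

\noindent{\bf Proof.} Part (a) holds because $g_k$ takes only the values $u_0$ and $u_1$. For (b), use the attack of Lemma \ref{lem:attack}. Since $C=0$, we always have $w^-=w^+$. The public record then has the same law for all parameters in one cell. Some cell contains two distinct points, and the estimate cannot converge to both. \hfill$\square$

\begin{remark}
As in \cite{WKGZ}, the guarantee concerns a single transmission. No consistent scheme can hide $\theta$ from an eavesdropper who holds the whole public record. Unlike Gaussian noise, randomized response gives no additional protection to two outputs that are much closer than $\Delta$.
\end{remark}

\subsection{The effect of privacy and tampering on the convergence rate}
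We now determine the optimal almost sure exponent. Privacy and tampering enter through $C$, and the regressors enter through the following index. Write $K_{t,m}=\{tm+1,\dots,(t+1)m\}$.

\begin{definition}\label{def:gamma}
The \emph{excitation index} $\gamma$ of a regressor sequence is the supremum of the numbers $\gamma'\ge0$ with the following property. There is $r>0$ such that, for each integer $t\ge0$ and all sufficiently large $m$,
\begin{equation}\label{exc}
\#\{k\in K_{t,m}:\dist(\varphi_k,V)\ge r\}\ge\gamma'm\codim V\quad\text{for all subspaces }V\subsetneq\R^d.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:gamma}
(a) Under Assumption \ref{A2}, $\gamma\ge\delta_\varphi/M^2$ almost surely.

(b) If $\{\varphi_k\}$ is stationary and ergodic and satisfies Assumption \ref{A2}(a), then almost surely
\[
\gamma\ge\gamma_*:=\inf_{V\subsetneq\R^d}\frac{\PP(\varphi_1\notin V)}{\codim V}.
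\]
\end{lemma}

\noindent{\bf Proof.} (a) Apply the strong law for bounded martingale differences to the sums of $\varphi_k\varphi_k^T$ over consecutive blocks of length $h$. Almost surely, for each $t$,
\[
\sum_{k\in K_{t,m}}\varphi_k\varphi_k^T\ge(\delta_\varphi-o(1))mI\qquad(m\to\infty).
\]
Take the trace against the orthogonal projector onto $V^\perp$. If $n_V$ is the count in \eqref{exc}, this gives $M^2n_V+r^2m\ge(\delta_\varphi-o(1))m\codim V$, uniformly in $V$. For $\gamma'<\delta_\varphi/M^2$, it suffices to take $r^2<\delta_\varphi-\gamma'M^2$.

(b) Let $\gamma'<\gamma_*$. For each $V$, choose $r_V>0$ with $\PP(\dist(\varphi_1,V)\ge2r_V)>\gamma'\codim V$. Suppose that $V'$ has the same dimension as $V$ and that their projectors differ by less than $r_V/M$ in norm. Then $\dist(\varphi_k,V)\ge2r_V$ implies $\dist(\varphi_k,V')\ge r_V$. By compactness, finitely many such neighborhoods cover all proper subspaces. Apply the ergodic theorem at their centers, and let $r$ be the smallest of the corresponding $r_V$. \hfill$\square$

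\subsubsection{An achievable exponent}
The law of the received bits is unknown, so a posterior distribution is not available. Instead, the center keeps a finite list of weighted \emph{candidates}. A candidate is a point $x$ with a tolerance $\kappa$. It bets on the next bit only when the threshold is farther than $\kappa$ from its prediction $\varphi_k^Tx$. The threshold is chosen so that the bets cancel. This choice follows the principle of defensive forecasting \cite{VTS}. Abstaining predictors go back to \cite{FSSW}, and weights at several accuracy levels were used in \cite{LPS}.

The additional idea is to describe new candidates relative to $d$ earlier thresholds. A direction in which an earlier threshold was already accurate then costs almost no weight.

Let $\chi$ equal $w_0$ on $(-\infty,-2]$, $c$ on $[-1,1]$ and $w_1$ on $[2,\infty)$, with linear interpolation in between. For $z\in\mathbb Z$, let
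\[
\nu(z)=\frac1{(2+|z|)\ln^2(2+|z|)},\qquad\text{so that}\quad\sum_{z\in\mathbb Z}\nu(z)<\infty.
\]

\begin{algorithm}[ht]
\caption{A private identification algorithm with balanced thresholds}
\begin{algorithmic}
\STATE Start with an empty list. Each entry has a point $x$, a tolerance $\kappa$ and a weight $W$.
\FOR{$n=1,2,\dots$}
\STATE \emph{Threshold.} Let $\tau_n$ be the solution of smallest absolute value of
\begin{equation}\label{balance}
\sum_{(x,\kappa,W)}W\Big[\chi\Big(\frac{\tau-\varphi_n^Tx}{\kappa}\Big)-c\Big]=0.
\end{equation}
\STATE \emph{Update.} For each entry put $v=\chi((\tau_n-\varphi_n^Tx)/\kappa)$. Multiply $W$ by $v/c$ if $s_n=1$, and by $(1-v)/(1-c)$ if $s_n=0$.
\STATE \emph{Insertion.} For every $l\in\{1,\dots,n^2\}$, every $z\in\mathbb Z^d$ and all $k_1,\dots,k_d\le n$ such that $\varphi_{k_1},\dots,\varphi_{k_d}$ are linearly independent, solve
\[
\varphi_{k_i}^Tx=\tau_{k_i}+e^{-l}z_i,\qquad i=1,\dots,d.
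\]
If $\|x\|\le\eta+1$, insert $x$ with $\kappa=ne^{-l}$ and $W=n^{-d-4}\prod_i\nu(z_i)$.
\STATE \emph{Estimate.} Let $\rho_n(x)$ be the $\lceil\sqrt n\rceil$-th largest of the numbers $|\varphi_k^Tx-\tau_k|^{1/k}$, $k\le n$. Let $\hat\theta_{n+1}$ be the lexicographically first minimizer of $\rho_n$ on $\Omega$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm 2 is well defined. Each step inserts finitely many entries, and $\rho_n$ is continuous. For an empty list, $\tau_n=0$. Otherwise the left side of \eqref{balance} is continuous and nondecreasing in $\tau$. It is negative for $\tau\le-M(\eta+1)-2n$ and positive for $\tau\ge M(\eta+1)+2n$. Hence a solution exists, and the \emph{residuals}
\[
\varrho_k=|y_k-\tau_k|
\]
satisfy $\varrho_k=O(k)$. By \eqref{balance}, the update preserves the total weight for both values of $s_n$. The weight inserted at time $n$ is $O(n^{-2})$. Therefore
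\begin{equation}\label{total}
\text{all weights are at all times bounded by a constant }\bar W=\bar W(d).
\end{equation}

Call $(k_1,\dots,k_d)$ an \emph{$r$-basis} if each $\varphi_{k_i}$ is at distance at least $r$ from the span of $\varphi_{k_1},\dots,\varphi_{k_{i-1}}$. The next lemma bounds the number of future inaccurate thresholds by the information about $\theta$ that a past $r$-basis still lacks. We write $\ln^+x=\ln\max\{x,1\}$.

\begin{lemma}\label{lem:count}
Suppose that Assumptions \ref{A1} and \ref{A2}(a) hold, and let $0<C'<C$. There is a constant $A$ such that the following holds almost surely. For every $r>0$, all sufficiently large $n$, every $r$-basis $k_1,\dots,k_d\le n$ and every $\xi\in[e^{-n^{3/2}},1]$,
\begin{equation}\label{count}
C'\,\#\{k>n:\varrho_k>\xi\}\le\sum_{i=1}^d\ln^+\frac{\varrho_{k_i}}{\xi}+A\ln n.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} For $0<\lambda<1$ let $\phi_\lambda(v)=v^{1-\lambda}c^\lambda+(1-v)^{1-\lambda}(1-c)^\lambda$. H\"older's inequality gives $\phi_\lambda\le1$. For $v\in\{w_0,w_1\}$ we have $\phi_\lambda(v)=1-\lambda C+O(\lambda^2)$. We can thus fix $\lambda$ such that
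\begin{equation}\label{lambda}
\max\{\phi_\lambda(w_0),\phi_\lambda(w_1)\}\le e^{-\lambda C'}.
\end{equation}

Call a candidate \emph{valid} if $M\|x-\theta\|\le\kappa$. Consider a valid candidate at time $k$. Let $v$ be its value in the update step, let $L_k$ be its weight multiplier, and put $\pi=\PP(s_k=1\mid\F_{k-1})$. If $v>c$, then $\tau_k>\varphi_k^Tx+\kappa\ge y_k$, so $\pi\ge w_1\ge v$ by \eqref{margin}. Consequently
\[
\E[L_k^{-\lambda}\mid\F_{k-1}]=\pi\Big(\frac cv\Big)^\lambda+(1-\pi)\Big(\frac{1-c}{1-v}\Big)^\lambda\le\phi_\lambda(v),
\]
where an outcome of probability zero is omitted. If $v<c$, then $y_k>\tau_k$ and $\pi\le w_0\le v$, and the same bound follows. If $v=c$, then $L_k=1$. Finally, $\varrho_k>3\kappa$ forces $v\in\{w_0,w_1\}$. Hence, for a valid candidate inserted at time $n$,
\begin{equation}\label{super}
Z_j=\prod_{k=n+1}^jL_k^{-\lambda}\exp\big(\lambda C'I_{\{\varrho_k>3\kappa\}}\big),\qquad j\ge n,
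\end{equation}
is a nonnegative supermartingale with $Z_n=1$.

For each $l\le n^2$ and $k_1,\dots,k_d\le n$, consider the \emph{rounded} candidate, in which $z_i$ is the integer nearest to $e^l(y_{k_i}-\tau_{k_i})$, with ties rounded up. Whether it is inserted and valid is determined by $\F_n$. If it is, Ville's inequality gives $\PP(\sup_jZ_j\ge n^{d+4}\mid\F_n)\le n^{-d-4}$. There are at most $n^{d+2}$ rounded candidates at time $n$. By the Borel--Cantelli lemma, almost surely for all large $n$, each valid inserted one satisfies $\sup_jZ_j<n^{d+4}$. If $W$ is its initial weight, then $W\prod_{k=n+1}^jL_k\le\bar W$ by \eqref{total}. It follows that
\begin{equation}\label{cost}
C'\,\#\{k>n:\varrho_k>3\kappa\}\le\ln\frac{\bar W}W+\frac{d+4}\lambda\ln n.
\end{equation}

Now take an $r$-basis and $\xi$ as in the statement, and set $l=\lceil\ln(3n/\xi)\rceil$. For large $n$ we have $1\le l\le n^2$, and $3\kappa\le\xi$. The matrix with rows $\varphi_{k_i}^T$ has determinant at least $r^d$ in absolute value and norm at most $\sqrt dM$. Its smallest singular value is therefore at least $\sigma_r=r^d(\sqrt dM)^{1-d}$. The rounded candidate thus satisfies
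\[
\|x-\theta\|\le\frac{\sqrt d\,e^{-l}}{\sigma_r}=\frac{\sqrt d}{n\sigma_r}\,\kappa.
\]
So it is inserted and valid once $n\ge\sqrt d\max\{M,1\}/\sigma_r$. Since $|z_i|\le1+9n\varrho_{k_i}/\xi$,
\[
\ln(2+|z_i|)\le\ln^+(\varrho_{k_i}/\xi)+\ln(12n)=O(n^{3/2}).
\]
Hence $\ln(1/W)\le\sum_i\ln^+(\varrho_{k_i}/\xi)+O(\ln n)$. Substitution into \eqref{cost} proves \eqref{count}. \hfill$\square$

\medskip
We next apply \eqref{count} to the most accurate basis of each time window. If $j$ members of this basis are inaccurate, the right side of \eqref{count} pays for $j$ directions. But then at least a fraction $\gamma'j$ of the window is inaccurate too. The factor $j$ cancels, and no loss depending on the dimension occurs.

\begin{lemma}\label{lem:speed}
Suppose that Assumptions \ref{A1} and \ref{A2}(a) hold and $C>0$. Almost surely, for every $0<R_0<\gamma C$,
\[
\#\{k>n:\varrho_k>e^{-R_0n}\}=O(\ln n).
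\]
\end{lemma}

\noindent{\bf Proof.} Fix an outcome on which Lemma \ref{lem:count} holds for all rational $C'\in(0,C)$. The rest of the argument is deterministic. Choose such a $C'$, and $\gamma',r>0$ satisfying \eqref{exc}, with $R:=\gamma'C'>R_0$. Choose $b>0$ so small that $e^{bR_0}<1+bR$. Then choose an integer $T\ge1$ so large that, with $x_0=R_0(T+2)$ and $L=x_0+1$,
\begin{equation}\label{T}
e^{bL}\,\frac{(1+bR)^{1-T}}{b^2R}<\gamma'.
\end{equation}
These quantities stay fixed while $m\to\infty$. For $0\le t\le T$ and $0\le x\le L$, put
\[
f_t(x)=\frac1m\,\#\{k\in K_{t,m}:\varrho_k>e^{-xm}\}.
\]
Each $f_t$ is nondecreasing, with values in $[0,1]$.

\emph{Step 1: a greedy basis.} Fix $t$ and start from $V_0=\{0\}$. For $i=1,\dots,d$, let $k_i$ minimize $\varrho_k$ over
\[
E_i=\{k\in K_{t,m}:\dist(\varphi_k,V_{i-1})\ge r\},
\]
and let $V_i=V_{i-1}+\R\varphi_{k_i}$. By \eqref{exc}, $|E_i|\ge\gamma'm(d-i+1)$, so this produces an $r$-basis. The sets $E_i$ decrease, and hence $\varrho_{k_1}\le\dots\le\varrho_{k_d}$. If exactly $j\ge1$ of these residuals exceed $e^{-xm}$, then so do all residuals in $E_{d-j+1}$. Therefore
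\begin{equation}\label{greedy}
\#\{i:\varrho_{k_i}>e^{-xm}\}\le f_t(x)/\gamma'.
\end{equation}

\emph{Step 2: an integral inequality.} For any $\varrho\ge0$,
\[
\ln^+(\varrho e^{xm})=\ln^+\varrho+m\int_0^xI_{\{\varrho>e^{-x'm}\}}\,dx'.
\]
Apply \eqref{count} to the greedy basis, with $n=(t+1)m$ and $\xi=e^{-xm}$. By \eqref{greedy} and $\varrho_k=O(k)$, we obtain, uniformly in $x\in[0,L]$ and $0\le t<T$,
\begin{equation}\label{transport}
R\sum_{t'=t+1}^Tf_{t'}(x)\le\int_0^xf_t(x')\,dx'+o(1).
\end{equation}

\emph{Step 3: solving the inequality.} Put $F_t=\int_0^Le^{-bx}f_t(x)\,dx\le1/b$ and $G_t=\sum_{t'=t}^TF_{t'}$. Multiplying \eqref{transport} by $be^{-bx}$ and integrating over $[0,L]$ gives
\[
bR\,G_{t+1}\le F_t+o(1)=G_t-G_{t+1}+o(1).
\]
Thus $G_1\le1/(b^2R)+o(1)$ and $G_{t+1}\le G_t/(1+bR)+o(1)$. Since $f_T$ is nondecreasing and $F_T=G_T$,
\[
f_T(x_0)\le e^{bL}F_T\le e^{bL}\,\frac{(1+bR)^{1-T}}{b^2R}+o(1).
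\]
By \eqref{T}, $f_T(x_0)<\gamma'$ for large $m$. The left side of \eqref{greedy} is an integer, so it vanishes for $t=T$ and $x=x_0$. Applying \eqref{count} to the greedy basis of $K_{T,m}$ now gives
\[
\#\{k>(T+1)m:\varrho_k>e^{-x_0m}\}=O(\ln m).
\]
For large $n$, take $m=\lfloor n/(T+1)\rfloor$. Then $(T+1)m\le n$ and $x_0m\ge R_0n$, and the lemma follows. \hfill$\square$

\begin{theorem}\label{th:opt}
Suppose that Assumptions \ref{A1} and \ref{A2}(a) hold and $C>0$. For every $\theta\in\Omega$ and every attack, Algorithm 2 satisfies
\[
\limsup_{n\to\infty}\frac1n\ln\|\tilde\theta_n\|\le-\gamma C\qquad\text{a.s.}
\]
In particular, the exponent is at least $C\delta_\varphi/M^2$ under Assumption \ref{A2}(b), and at least $\gamma_*C$ for stationary ergodic regressors.
\end{theorem}

\noindent{\bf Proof.} The error is bounded, so we may assume $\gamma>0$. Let $0<R_1<R_0<\gamma C$. For $n<k\le nR_0/R_1$, we have $e^{-R_1k}\ge e^{-R_0n}$. By Lemma \ref{lem:speed}, this interval contains $O(\ln n)$ indices with $\varrho_k>e^{-R_1k}$. Apart from a fixed initial segment, $\{1,\dots,n\}$ is covered by $O(\ln n)$ intervals of this form. Hence
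\[
\#\{k\le n:\varrho_k>e^{-R_1k}\}=O(\ln^2n).
\]
For large $n$ it follows that $\rho_n(\hat\theta_{n+1})\le\rho_n(\theta)\le e^{-R_1}$. By the triangle inequality,
\begin{equation}\label{most}
|\varphi_k^T\tilde\theta_{n+1}|\le2e^{-R_1k}\quad\text{for all but at most }2\sqrt n\text{ indices }k\le n.
\end{equation}
Fix $t\ge1$, and $\gamma',r>0$ satisfying \eqref{exc}. Let $m=\lfloor n/(t+1)\rfloor$. If $\tilde\theta_{n+1}\ne0$, apply \eqref{exc} to its orthogonal complement. At least $\gamma'm$ indices $k\in K_{t,m}$ then satisfy $|\varphi_k^T\tilde\theta_{n+1}|\ge r\|\tilde\theta_{n+1}\|$. For large $n$ we have $\gamma'm>2\sqrt n$, so one of them also satisfies \eqref{most}. Thus
\[
\|\tilde\theta_{n+1}\|\le(2/r)e^{-R_1tm},
\]
and the upper limit in the theorem is at most $-R_1t/(t+1)$. Let $t\to\infty$ and $R_1\uparrow\gamma C$. The last assertion follows from Lemma \ref{lem:gamma}. \hfill$\square$

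\begin{remark}
Algorithm 2 uses none of $\gamma$, $M$, $h$ and $\delta_\varphi$, and the regressors may be generated in closed loop. Its list grows faster than any polynomial in $n$, so it serves to establish the optimal rate. Algorithm 1 needs only $O(d)$ operations and one projection per step.
\end{remark}

\begin{remark}
Lemma \ref{lem:count} also covers non-persistent excitation. Suppose only that the regressors span $\R^d$. Using one fixed basis and $n=\lceil\ln^{2/3}(1/\xi)\rceil$ gives $\#\{k:\varrho_k>\xi\}=O(\ln(1/\xi))$ as $\xi\downarrow0$. Hence $\sum_k\varrho_k<\infty$ almost surely, in line with \cite{LPS,Sak}. Least squares on the pairs $(\varphi_k,\tau_k)$ then has error at most $M\sum_k\varrho_k/\lambda_{\min}(\sum_{k\le n}\varphi_k\varphi_k^T)$. It is consistent whenever this eigenvalue diverges.
\end{remark}

\subsubsection{Optimality of the exponent}
The converse adapts the change-of-measure proof of the strong converse for channel coding \cite{Wol}. The relevant observation is that a regressor in $V$ says nothing about the component of $\theta$ in $V^\perp$.

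\begin{theorem}\label{th:conv}
Suppose that Assumptions \ref{A1}, \ref{A2}(a) and \ref{A3} hold and that $\{\varphi_k\}$ is stationary and ergodic. For every admissible scheme there is an attack such that, for Lebesgue almost every $\theta\in\Omega$,
\[
\liminf_{n\to\infty}\frac1n\ln\|\tilde\theta_n\|\ge-\gamma_*C\quad\text{a.s.},\qquad
\liminf_{n\to\infty}\frac1n\ln\E\|\tilde\theta_n\|^2\ge-2\gamma_*C.
\]
\end{theorem}

\noindent{\bf Proof.} Use the attack of Lemma \ref{lem:attack}. Fix $V$ with $j=\codim V\ge1$, and let $\alpha=\PP(\varphi_1\notin V)$. Condition on the seed and on a regressor sequence in which the event $\varphi_k\notin V$ has limiting frequency $\alpha$. Let $S$ be the intersection of a cell with a translate of $V^\perp$, equipped with $j$-dimensional Lebesgue measure.

Fix $\zeta\in(0,1)$. We define a law $\mathbb Q$ of the received bits that does not depend on $\theta\in S$. If $\varphi_k\in V$, then $y_k$ is constant on $S$. The conditional law of $s_k$ is then the same for all $\theta\in S$, and $\mathbb Q$ uses this law. If $\varphi_k\notin V$, let $c_k$ be the minimizer in the definition of $\capa(w^-,w^+)$. Under $\mathbb Q$, let $s_k=1$ with conditional probability $(1-\zeta)c_k+\zeta/2$.

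Let $\Lambda_n$ be the log-likelihood ratio of $(s_1,\dots,s_n)$ under $\PP_\theta$ with respect to $\mathbb Q$. Its increment vanishes when $\varphi_k\in V$. Otherwise, by Lemma \ref{lem:attack} and the convexity of $D$, the increment has conditional mean at most $C-\ln(1-\zeta)$. Its conditional second moment is bounded in terms of $\zeta$. The martingale strong law gives
\[
\limsup_n\Lambda_n/n\le\alpha\big(C-\ln(1-\zeta)\big)\qquad\PP_\theta\text{-a.s.}
\]
Take $\beta$ and $R$ with $\alpha(C-\ln(1-\zeta))<\beta<jR$. A ball of radius $e^{-Rn}$ meets $S$ in a set of measure at most $2^je^{-jRn}$. Hence
\[
\int_S\PP_\theta\big(\|\hat\theta_{n+1}-\theta\|\le e^{-Rn},\ \Lambda_n\le\beta n\big)\,d\theta
\le e^{\beta n}\,\E_{\mathbb Q}\int_SI_{\{\|\hat\theta_{n+1}-\theta\|\le e^{-Rn}\}}\,d\theta
\le2^je^{(\beta-jR)n}.
\]
This is summable. By the Borel--Cantelli lemma, for almost every $\theta\in S$, almost surely $\|\tilde\theta_{n+1}\|>e^{-Rn}$ for all large $n$. Fubini's theorem extends this to almost every $\theta\in\Omega$ and removes the conditioning.

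Let $\zeta\downarrow0$ and $R\downarrow\alpha C/j$ along sequences, and take a sequence of subspaces approaching the infimum $\gamma_*$. This proves the first bound. It implies $\PP(\|\tilde\theta_n\|>e^{-Rn})\to1$ for every $R>\gamma_*C$, which gives the second. \hfill$\square$

\begin{remark}
Theorems \ref{th:opt} and \ref{th:conv} show that the optimal almost sure exponent is exactly $\gamma_*C$. If no proper subspace has positive probability, it equals $C/d$. The bound $C\delta_\varphi/M^2$ cannot be improved by a constant factor either. Indeed, let $\varphi_k$ be i.i.d., equal to $M$ times each coordinate vector with probability $g\le1/d$, and zero otherwise. Then $\gamma_*=g$, and Assumption \ref{A2} holds with $\delta_\varphi=(1-1/h)gM^2$ for every $h\ge2$.
\end{remark}

\begin{remark}
In \cite{WKGZ}, upper bounds of order $1/k$ with and without privacy were taken to indicate that privacy costs almost nothing. The optimal rates show a definite cost: privacy multiplies the exponent by the ratio of $C$ to its value at $\delta=1$. For $\delta=0$ and $\A=\{(p,q)\}$ with $p+q\ne1$, a Taylor expansion gives
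\[
C\sim\frac{(1-p-q)^2}{8\,(1-(p-q)^2)}\,\epsilon^2\qquad(\epsilon\to0).
\]
\end{remark}

\subsection{Extension to unknown constant attacks}
Suppose now that $(p_k,q_k)=(p,q)$ for all $k$, and that the center knows only $p+q\ne1$. We use known test bits as in \cite{GPXZZ}, but at a vanishing frequency. At time $2^i$, $i\ge1$, the sensor sends the bit $i\bmod2$.

After $i\ge2$ test bits, let $\A_k$ be the intersection of $[0,1]^2$ with the square of half-width $i^{-1/3}$ centered at the empirical flipping frequencies. Before that, let $\A_k=[0,1]^2$. Call time $k$ \emph{idle} if it is a test time or if $C(\A_k)=0$. At an idle time the sensor sends a predetermined bit, and the center replaces $\varphi_k$ and $\tau_k$ by zero and skips the weight update. At all other times, Algorithm 2 runs with the quantities $u_0,u_1,w_0,w_1,c$ and the labeling of $s_k$ that belong to $\A_k$.

\begin{theorem}\label{th:unk}
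Under Assumptions \ref{A1} and \ref{A2}(a), this scheme is admissible. For every $\theta\in\Omega$ and all $(p,q)$ with $p+q\ne1$,
\[
\limsup_{n\to\infty}\frac1n\ln\|\tilde\theta_n\|\le-\gamma\,C(\{(p,q)\})\qquad\text{a.s.}
\]
\end{theorem}

\noindent{\bf Proof.} Predetermined bits are private, and the other bits are covered by Theorem \ref{th:priv}(a). Let $0<C'<C''<C(\{(p,q)\})$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely $(p,q)\in\A_k$ for all large $k$. The sets $\A_k$ then shrink to $(p,q)$. By the uniform continuity of $\capa$, almost surely
\begin{equation}\label{good}
(p,q)\in\A_k\quad\text{and}\quad C(\A_k)\ge C''
\end{equation}
for all large $k$. In particular, the idle times have density zero, so replacing their regressors by zero does not change $\gamma$. After this replacement, $\varrho_k=0$ and $L_k=1$ at idle times. The bound \eqref{total} is unaffected, because \eqref{balance} preserves the total weight for any choice of the parameters.

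At a non-idle time satisfying \eqref{good}, the inequalities \eqref{margin} hold. Moreover, $C''\le D(w_0\|c)\le-\ln(1-c)$ and $C''\le D(w_1\|c)\le-\ln c$. So $c$ stays away from $0$ and $1$. The second derivative of $\phi_\lambda(v)$ in $\lambda$ is therefore bounded uniformly over these times, $v\in[0,1]$ and $\lambda\le1/2$. Hence a single $\lambda$ gives \eqref{lambda} at all these times.

Stop the product \eqref{super} just before the first $k>n$ at which \eqref{good} fails. This condition is $\F_{k-1}$-measurable, so the stopped product is a supermartingale. Almost surely no stopping occurs when $n$ is large. Thus Lemma \ref{lem:count} holds for every $C'<C(\{(p,q)\})$. The proofs of Lemma \ref{lem:speed} and Theorem \ref{th:opt} use the channel only through that lemma, and so they apply unchanged. \hfill$\square$

\section{Numerical Examples}\label{sec:4}
The values in this section are computed from the formulas above.

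\emph{Constant attack.} Take $\epsilon=0.2$ and $(p,q)=(0.2,0.3)$, as in the simulation of \cite{WKGZ}, and let $\delta=0$. By convexity, the maximum in \eqref{C} is attained at the vertex $u_0=1-u_1=1/(1+e^\epsilon)$ of $\mathcal D$. This gives $C\approx1.25\times10^{-3}$. Without privacy, $C=\capa(0.3,0.8)\approx0.133$. Privacy thus multiplies the number of steps needed for a high accuracy by about $106$.

\emph{Adaptive attack.} Let $\A=[0,\bar p]^2$. Then $J(u)=[(1-\bar p)u,\ \bar p+(1-\bar p)u]$. The largest value of $u_1-u_0$ on $\mathcal D$ is $(e^\epsilon-1+2\delta)/(e^\epsilon+1)$. By Theorems \ref{th:exp} and \ref{th:priv}, identification is possible exactly when
\[
\bar p<\frac{e^\epsilon-1+2\delta}{2(e^\epsilon+\delta)}.
\]
For $\epsilon=0.2$ and $\delta=0$, the limit is about $0.091$.

\emph{Choice of input.} Let $\varphi_k=(\iota_k,\iota_{k-1})^T$, where the inputs $\iota_k\in\{0,1\}$ are i.i.d.\ with mean $g$. The subspaces $\{0\}$ and $\R(1,1)^T$ give
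\[
\gamma_*=\min\{g(1-g/2),\ 2g(1-g)\},
\]
since every other line gives at least $g$. The exponent is largest at $g=2/3$, where it equals $4C/9$. By comparison, the smallest eigenvalue of $\E[\varphi_k\varphi_k^T]$ is largest at $g=1/2$.

\section{Conclusions}\label{sec:5}
For a deterministic linear system observed through private, tampered bits, the capacity $C$ decides whether identification is possible. When $C>0$, a self-tuning projection algorithm converges exponentially in mean square and almost surely under adaptive attacks. For stationary ergodic regressors, the optimal almost sure exponent is $\gamma_*C$, and a threshold sensor attains it.

Two questions remain open. The exact mean-square exponent is not determined here, since Theorems \ref{th:exp} and \ref{th:conv} only bound it from the two sides. It is also unknown whether $\gamma_*C$ can be attained at a cost per step that is polynomial in the dimension.

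\begin{thebibliography}{99}
\bibitem{WKGZ} J. Wang, J. Ke, J. Guo, Y. Zhao. Recursive binary identification with differential privacy and data tampering attacks. arXiv:2601.07608, 2026.
\bibitem{GPXZZ} J. Guo, L. Pei, W. Xue, Y. Zhao, J.-F. Zhang. Recursive binary identification under data tampering and non-persistent excitation with application to emission control. arXiv:2511.08629, 2025.
\bibitem{GZ} J. Guo, J.-F. Zhang. Distributed recursive binary identification under tampering and non-persistent excitation. arXiv:2606.28913, 2026.
\bibitem{CSU} A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. J. Privacy and Confidentiality, 11(1), 2021.
\bibitem{Hor} M. Horstein. Sequential transmission using noiseless feedback. IEEE Trans. Inf. Theory, 9:136--143, 1963.
\bibitem{BZ} M. V. Burnashev, K. Sh. Zigangirov. An interval estimation problem for controlled observations. Problems Inform. Transmission, 10:223--231, 1974.
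\bibitem{ZH} L. Zhou, A. Hero. Achievable resolution limits for the noisy adaptive 20 questions problem. arXiv:2105.00265, 2021.
\bibitem{BFNPW} R. Baraniuk, S. Foucart, D. Needell, Y. Plan, M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. arXiv:1407.8246, 2014.
\bibitem{JNR} H. Jeong, D. Needell, E. Rebrova. Stochastic gradient descent for streaming linear and rectified linear systems with adversarial corruptions. arXiv:2403.01204, 2024.
\bibitem{LPS} A. Liu, R. Paes Leme, J. Schneider. Optimal contextual pricing and extensions. arXiv:2003.01703, 2020.
\bibitem{Sak} S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.
\bibitem{War} S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. J. Amer. Statist. Assoc., 60:63--69, 1965.
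\bibitem{CT} T. M. Cover, J. A. Thomas. Elements of Information Theory, 2nd ed. Wiley, 2006.
\bibitem{Hub} P. J. Huber. A robust version of the probability ratio test. Ann. Math. Statist., 36:1753--1758, 1965.
\bibitem{AW} R. Ahlswede, J. Wolfowitz. The capacity of a channel with arbitrarily varying channel probability functions and binary output alphabet. Z. Wahrsch. Verw. Gebiete, 15:186--194, 1970.
\bibitem{BL} R. W. Brockett, D. Liberzon. Quantized feedback stabilization of linear systems. IEEE Trans. Autom. Control, 45:1279--1289, 2000.
\bibitem{PC} A. Plakhov, P. Cruz. A stochastic approximation algorithm with multiplicative step size adaptation. arXiv:math/0503434, 2005.
\bibitem{VTS} V. Vovk, A. Takemura, G. Shafer. Defensive forecasting. Proc. AISTATS, 2005.
\bibitem{FSSW} Y. Freund, R. E. Schapire, Y. Singer, M. K. Warmuth. Using and combining predictors that specialize. Proc. STOC, 1997.
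\bibitem{Wol} J. Wolfowitz. The coding of messages subject to chance errors. Illinois J. Math., 1:591--606, 1957.
\end{thebibliography}

\end{document}
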